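# The longest uniform run sets the statistical-query learning curve of saturated Zipf hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Cagnetta, Kang and Wyart predicted that, when one level of a depth-$L$ Random Hierarchy Model has Zipf-distributed rules, the classification error starts to decay after $vm^{L-1}$ examples, whichever level that is. Here $v$ is the vocabulary size and $m$ the number of rules per symbol. We determine how far statistical-query learners can improve on this prediction. We work at fixed depth and large even $v$, up to polylogarithmic factors, in the saturated model where every tuple is produced by some rule.

For any set of Zipf levels, the threshold is $vm^R$, where $R$ is the length of the longest run of consecutive uniform levels. Below it, polynomially many queries leave the accuracy vanishing. Above it, a polynomial-time algorithm attains the optimal statistical-query learning curve. In particular, one Zipf level at mid-depth lowers the threshold to $vm^{\lfloor L/2\rfloor}$, and $k$ evenly spaced ones lower it to $vm^{\lfloor L/(k+1)\rfloor}$.

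## 1. Introduction

Two properties of natural data are often invoked to explain learning curves. Features have power-law frequencies, so rare ones keep appearing as the training set grows (Hutter, 2021). Features are also composed hierarchically, as in the Random Hierarchy Model (RHM) of Cagnetta et al. (2024).

Cagnetta, Kang and Wyart (2025), henceforth CKW, combined the two. In their theory of classification, Zipf's law fixes the exponent of the learning curve, while the depth fixes the length of the plateau that precedes the decay. The theory assumes that a rule is learnt once its correlation with the label becomes measurable, and it agrees with their experiments on convolutional networks. It leaves open whether another efficient learner could do better.

We show that Zipf's law also controls the plateau. A Zipf level leaves a trace in the frequencies of the symbols below it, and this trace can play the part of the label. Each Zipf level thereby cuts the hierarchy, and the cost of learning is that of the longest piece.

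### 1.1 Our contributions

All results concern the saturated RHM at fixed depth and large even vocabulary size. They hold with high probability and up to polylogarithmic factors. We write $P$ for the sample-size parameter of the statistical-query oracle, and $f_k\propto k^{-(1+a)}$, with $a>0$, for the Zipf law.

- We prove (Theorem 4.1) that statistical-query learners have vanishing accuracy for $P\ll vm^R$. If $P$ is smaller than $vm^R$ by a power of $v$, this holds even with $\exp(v^{\Omega(1)})$ queries.
- We give (Theorem 4.2) a polynomial-time learner whose error is at most $(P/v)^{-a/(1+a)}$ once $P\gg vm^R$. It also runs on an ordinary training set of size $O(P\log v)$. With a single Zipf level $\ell$, the threshold is $vm^{\max(\ell-1,\,L-\ell)}$.
- We prove (Theorem 4.3) that this error is optimal for polynomially many queries when $P\ll vm^{1+a}$ and some level is Zipf. The optimal curve then has a power-law window of polynomial width exactly when $R<1+a$.

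### 1.2 Additional related works

Layerwise reconstruction of hierarchical models goes back to Mossel (2016) and Malach and Shalev-Shwartz (2018). Ren et al. (2026) prove that layerwise gradient descent learns non-degenerate RHMs with uniform rules from $m^{(1+o(1))L}$ examples.

The closest algorithm to ours is that of Korchinski, Favero and Wyart (2026), which clusters tuples by the conditional law of a neighbouring latent symbol. For uniform rules, and under balance, separation and stability assumptions, it needs about $vm^3/(1-m/v^{s-1})$ examples, where $s$ is the tuple length. This bound diverges at saturation. We use the same clustering principle, but must construct the neighbouring observables from tuple frequencies. That construction adapts two ideas from random graph matching: high-degree anchors (Babai, Erdős and Selkow, 1980) and degree profiles (Czajka and Pandurangan, 2008; Ding et al., 2021).

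Biased inputs are known to make other hard problems easy (Kalai, Samorodnitsky and Teng, 2009; Daniely and Malach, 2020). Hernandez Moreno and Cagnetta (2026) observe that transformers learn sparse random grammars faster than dense ones. Statistical-query lower bounds for other compositional tasks appear in Li and Mossel (2025) and Wang et al. (2025). To our knowledge, no earlier work determines how the positions of the nonuniform levels affect the sample complexity.

## 2. Notation and setup

**Hierarchical generative model.** Fix $s\ge2$, $L\ge1$, $a>0$ and a set $\mathcal Z\subseteq\{1,\dots,L\}$ of *Zipf levels*. The other levels are *uniform*. Let $R$ be the largest number of consecutive uniform levels.

Every level has vocabulary $[v]$, and $v\to\infty$ through even integers. We take the saturated value $m=v^{s-1}$, as in the classification experiments of CKW, and set $N=vm=v^s$.

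The grammar consists of independent, uniformly random bijections
$$\pi_\ell:[v]\times[m]\to[v]^s,\qquad \ell=1,\dots,L.$$
If $t=\pi_\ell(\mu,k)$, we call $g_\ell(t)=\mu$ the *parent* of $t$ and $k$ its *rank*. Tuples with the same parent are *synonyms*.

The label $Y$ is a uniform level-$L$ symbol. Each level-$\ell$ symbol $\mu$ is replaced by the level-$(\ell-1)$ tuple $\pi_\ell(\mu,k)$. Ranks are drawn independently, with probability $1/m$ on uniform levels and
$$f_k=\frac{k^{-(1+a)}}{\sum_{i\le m}i^{-(1+a)}}$$
on Zipf levels. The input $X$ is the level-$0$ sequence, of length $d=s^L$.

**Learning setup.** A statistical-query learner (Kearns, 1998) knows the parameters above but not the grammar. It adaptively submits functions $\phi(x,y)\in[0,1]$ and finally outputs a classifier. An *admissible oracle* with parameter $P$ may return any $\hat p\ge0$ such that
$$\left|\sqrt{\hat p}-\sqrt{\mathbb E\phi(X,Y)}\right|\le P^{-1/2}.\tag{1}$$
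This is the square-root form (Feldman, 2017) of the VSTAT oracle of Feldman et al. (2017), and it models an average over $P$ examples. By Bernstein's inequality, $O(P\log v)$ fresh examples answer a batch of polynomially many queries admissibly with high probability.

**Conventions.** Constants depend only on $s,L,a$. We write $A\lesssim B$ if $A\le(\log v)^{O(1)}B$, and $\tilde O(B)$ for a quantity of absolute value $\lesssim B$. Thus $\delta\gtrsim1$ means that $\delta$ is at least inverse polylogarithmic. "W.h.p." means with probability tending to one over the grammar and the learner's coins. The norm $\|\cdot\|_2$ of a function refers to the uniform probability measure.

## 3. Theoretical background

### 3.1 Memorising Zipf-distributed features

A learner that errs exactly on unseen features has error of order $P^{-a/(1+a)}$ after $P$ examples (Hutter, 2021). If there are $v$ features of each rank, this becomes $(P/v)^{-a/(1+a)}$.

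### 3.2 Learning from correlations with the label

Let $T$ be a tuple of the input. The theory of CKW is built on the connected correlation
$$\mathbb P\{Y=y,T=t\}-\mathbb P\{Y=y\}\,\mathbb P\{T=t\}.\tag{2}$$
Comparing it with sampling noise leads, for one Zipf level at any position, to the prediction
$$\varepsilon(P)\sim\left(\frac{P}{vm^{L-1}}\right)^{-a/(1+a)},\qquad P\gg vm^{L-1}.\tag{3}$$
Our learner starts from the frequency $\mathbb P\{T=t\}$, whose contribution is subtracted in (2).

## 4. Root classification

### 4.1 Nonuniform production rules at arbitrary levels

There is a constant $C$ for which the following three theorems hold in the setting of Section 2.

**Theorem 4.1 (plateau).** *Let $\lambda\ge\log^2v$ and $P\le vm^R/\lambda^C$. For every learner making at most $e^{\lambda/2}$ queries, there is an admissible oracle under which, w.h.p., its test accuracy is at most*
$$\frac1v\left(1+\lambda^{C/2}m^{-R/2}\right)^2.$$

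**Theorem 4.2 (learning).** *Let $P\ge vm^R\log^Cv$. There is a learner, running in time polynomial in $v$, whose test error satisfies, w.h.p. and for every admissible oracle,*
$$\varepsilon\lesssim(P/v)^{-a/(1+a)}.$$
*The error is zero if in addition $P\ge vm^{1+a}\log^Cv$ or $\mathcal Z=\emptyset$. The same guarantees hold with high probability given $O(P\log v)$ independent examples in place of the oracle.*

**Theorem 4.3 (tail).** *Let $\mathcal Z\ne\emptyset$ and $v\le P\le vm^{1+a}/\log^Cv$. For every learner making polynomially many queries, there is an admissible oracle under which, w.h.p., $\varepsilon\gtrsim(P/v)^{-a/(1+a)}$.*

For $\mathcal Z\neq\emptyset$, the optimal curve with polynomially many queries is therefore, up to polylogarithmic factors,
$$\varepsilon(P)\approx\begin{cases}1,&P\ll vm^R,\\ (P/v)^{-a/(1+a)},&vm^R\ll P\ll vm^{1+a},\\ 0,&P\gg vm^{\max(R,\,1+a)}.\end{cases}\tag{4}$$

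### 4.2 Why the longest run matters

We outline the mechanism here. The proofs are in Appendices A–D.

Write the law of a level-$j$ symbol as $(1+h_j)/v$. Immediately below a Zipf level, a few rules per symbol carry most of the mass, so $h_j$ is of order one. Conditioning on the label has the same effect at the root. Each uniform level then averages $m$ nearly independent values. After $r$ such levels, $h_j$ is of order $m^{-r/2}$.

If level $j$ is itself uniform, a tuple $t$ has frequency $(1+h_j(g_j(t)))/N$. The dependence on the parent becomes visible at $P\approx Nm^r=vm^{r+1}$. This cost is largest at the bottom of the longest run, where it equals $vm^R$.

At that precision, frequencies only sort the $v$ synonym classes into polylogarithmically many groups. We therefore describe each tuple by how often its *neighbour* falls in each frequency window. Appendix C shows that these profiles separate all classes, at only polylogarithmic extra cost.

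Conversely, Appendix B shows that no query, even one reading the whole input and the label, retains more signal through a uniform run.

### 4.3 Comparison with the correlation-based prediction

| Zipf levels | Threshold |
|---|---|
| first or last level only | $vm^{L-1}$ |
| level $\ell$ only | $vm^{\max(\ell-1,\,L-\ell)}$ |
| $k$ levels, optimally spaced | $vm^{\lfloor L/(k+1)\rfloor}$ |
| all levels | $v$ |

The onset in (3) is thus optimal for statistical queries exactly when the Zipf level is the first or the last. This covers both possibilities at $L=2$, the depth used in the main-text classification experiments of CKW. At $L=3$, a middle Zipf level already gives $vm$ in place of $vm^2$.

Depth also enters (3) and (4) differently. In (3) it rescales the entire curve. In (4), up to polylogarithmic factors, it only sets the position of a jump, because rare rules can be identified from their context once the frequent rules are known.

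## 5. Conclusions

For the saturated RHM at fixed depth, we have determined the optimal statistical-query learning curve for every placement of Zipf levels, up to polylogarithmic factors. The relevant depth is the length of the longest uniform run.

Two grammars with the same vocabulary, depth and rule distributions can therefore have thresholds as far apart as $vm^{L-1}$ and $vm^{\lfloor L/2\rfloor}$, solely because their levels are ordered differently. Moving the Zipf level also gives an experimental test of whether a training procedure exploits the frequency signal.

## Limitations

The lower bounds concern the adversarial oracle (1). They do not constrain algorithms that use individual examples in other ways, which may need fewer data. The logarithmic factors and constants depend on $s,L,a$ and are not optimised, so we make no prediction for small $v$ or growing depth. We do not treat unsaturated grammars, next-token prediction or the dynamics of gradient descent.

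## References

- Babai, Erdős, Selkow (1980). Random graph isomorphism. *SIAM J. Comput.*
- Cagnetta, Kang, Wyart (2025). Learning curves theory for hierarchically compositional data with power-law distributed features. arXiv:2505.07067.
- Cagnetta, Petrini, Tomasini, Favero, Wyart (2024). How deep neural networks learn compositional data: the Random Hierarchy Model. *Phys. Rev. X*.
- Chen, Fang, Shao (2013). From Stein identities to moderate deviations. *Ann. Probab.*
- Czajka, Pandurangan (2008). Improved random graph isomorphism. *J. Discrete Algorithms*.
- Daniely, Malach (2020). Learning parities with neural networks. *NeurIPS*.
- Ding, Ma, Wu, Xu (2021). Efficient random graph matching via degree profiles. *Probab. Theory Relat. Fields*.
- Erdős (1945). On a lemma of Littlewood and Offord. *Bull. AMS*.
- Feldman (2017). A general characterization of the statistical query complexity. *COLT*.
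- Feldman, Grigorescu, Reyzin, Vempala, Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*.
- Hernandez Moreno, Cagnetta (2026). Grammar sparsity sets how transformers learn random languages. arXiv:2611.29692.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Hutter (2021). Learning curve theory. arXiv:2102.04074.
- Kalai, Samorodnitsky, Teng (2009). Learning and smoothed analysis. *FOCS*.
- Kearns (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*.
- Korchinski, Favero, Wyart (2026). Learn from your own latents and not from tokens: a sample-complexity theory. arXiv:2605.27734.
- Li, Mossel (2025). Noise sensitivity and learning lower bounds for hierarchical functions. Preprint.
- Malach, Shalev-Shwartz (2018). A provably correct algorithm for deep learning that actually works. Preprint.
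- McDiarmid (2002). Concentration for independent permutations. *Combin. Probab. Comput.*
- Mossel (2016). Deep learning and hierarchical generative models. Preprint.
- Ren, Dandi, Krzakala, Lee (2026). Provable learning of Random Hierarchy Models and hierarchical shallow-to-deep chaining. arXiv:2601.19756.
- Wang et al. (2025). Learning compositional functions with transformers from easy-to-hard data. arXiv:2505.23683.

## Appendix A. Concentration over random rules

Besides the Hoeffding and Chernoff bounds, which remain valid for sampling without replacement (Hoeffding, 1963), we use the following results.

**Permutations** (McDiarmid, 2002). Let $Z\ge0$ be a function of a uniform permutation that changes by at most $c$ under a transposition. Suppose that, whenever $Z=k$, at most $nk$ values of the permutation suffice to force $Z\ge k$. If $z_0$ is a median, then
$$\mathbb P\{|Z-z_0|\ge x\}\le4\exp\left(-\frac{x^2}{16nc^2(z_0+x)}\right).$$
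Since $z_0\le2\mathbb EZ$, integration gives, for $\lambda\ge2$,
$$\|Z-\mathbb EZ\|_{L^\lambda}\le C_{n,c}\left(\sqrt{\lambda\,\mathbb EZ}+\lambda\right).\tag{5}$$

**Random signs.** Let $\xi=\sum_i\pm c_i$ have independent fair signs and variance $\sigma^2$.

- By the Paley–Zygmund inequality, $\mathbb P\{|\xi|\ge\sigma/2\}\ge3/16$.
- If $n$ coefficients satisfy $|c_i|\ge2\delta$, every interval of length $2\delta$ has probability at most $n^{-1/2}$ (Erdős, 1945).
- If all $|c_i|\le b\sigma$, with $b\le1$, then Proposition 4.5 of Chen, Fang and Shao (2013) and symmetry give
$$\mathbb P\{\xi\ge x\sigma\}=\bar\Phi(x)\left(1+O\big((1+|x|^3)b\big)\right),\qquad|x|\le b^{-1/3},\tag{6}$$
where $\bar\Phi$ is the standard Gaussian tail.

**Lemma A.1.** *Fix $n$. Let $\pi:I\to\Omega$ be a uniform bijection between finite sets. Let $(U_1,\dots,U_n,Y)$ be independent of $\pi$, with $U_i\in I$ and*
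$$\mathbb P\{U_i=u\}\le w\ \ (u\in I),\qquad \mathbb P\{U_i=U_{i'}\}\le w\ \ (i\ne i').$$
*Let each $\psi_y:\Omega^n\to[-b,b]$ have uniform mean zero, with $\mathbb E\|\psi_Y\|_2^2\le\sigma^2$. If $\lambda\ge\max(2,\log|\Omega|)$, then with probability at least $1-e^{-\lambda}$,*
$$\big|\mathbb E[\psi_Y(\pi U)\mid\pi]\big|\le C_n\lambda^2\left(\sigma\sqrt w+bw\right).$$

*Proof.* We adapt Hoeffding's representation of a U-statistic by disjoint blocks. Note that $w\ge1/|\Omega|$. We may assume $w\le1/(4n^2)$, as the claim is otherwise trivial.

Take $M=\lfloor1/(2n^2w)\rfloor$ independent copies $(U^i,Y^i)$. Call $i$ *good* if the entries of $U^i$ are distinct and occur in no other copy. Given $(U^i,Y^i)$ with distinct entries, this has probability $\theta(U^i)\ge1-Mn^2w\ge1/2$. Let $\alpha_i=1/\theta(U^i)$ for good $i$ and $\alpha_i=0$ otherwise, and set
$$S=\frac1M\sum_i\alpha_i\psi_{Y^i}(\pi U^i).$$
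Then $\mathbb E[S\mid\pi]$ differs from $\mathbb E[\psi_Y(\pi U)\mid\pi]$ by at most $n^2wb$.

Fix the copies, and put $V=\sum_i\|\psi_{Y^i}\|_2^2$. For good $i$, the tuple $\pi U^i$ is uniform among tuples with distinct entries. These make up a fraction at least $1-n^2w$ of $\Omega^n$, so $|\mathbb E_\pi S|=O(bw)$.

For $x>0$, let $Z_x^\pm$ count the $i$ with $\pm\alpha_i\psi_{Y^i}(\pi U^i)>x$. Then
$$MS=\int_0^{2b}(Z_x^+-Z_x^-)\,dx,\qquad \mathbb E_\pi Z_x^\pm\le\min(M,\,8V/x^2).$$
Good blocks are disjoint, so (5) applies to $Z_x^\pm$ with $c=2$. Splitting the integral at $2b/\sqrt M$ and using $\log M\le\lambda$ gives
$$M\|S-\mathbb E_\pi S\|_{L^\lambda(\pi)}\le C_n\lambda^2(\sqrt V+b).$$
Average over the copies with Minkowski's inequality, using $\mathbb E\sqrt V\le\sigma\sqrt M$ and $1/M\le4n^2w$. Markov's inequality for the $\lambda$-th moment finishes the proof. ∎

**Lemma A.2.** *Fix any root law with probabilities at most $2/v$. W.h.p., each node carries each symbol with probability $\lesssim1/v$, and two distinct nodes of one level carry equal symbols with probability $\lesssim1/v$.*

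*Proof.* Use downward induction from the root. If the claim holds at level $\ell$, the (symbol, rank) pairs of that level satisfy the hypothesis of Lemma A.1 for $\pi_\ell$, with $w\lesssim1/v$. Each of the $O(v)$ events $E$ in question at level $\ell-1$ has uniform probability $1/v$. Apply the lemma to $\psi=\mathbf 1_E-1/v$ with $\lambda=\log^2v$. ∎

For a uniform level with bijection $\pi$ and parent map $g$, define the average over synonyms
$$\mathcal A\psi(\mu_1,\dots,\mu_n)=m^{-n}\sum_{k_1,\dots,k_n}\psi\big(\pi(\mu_1,k_1),\dots,\pi(\mu_n,k_n)\big).$$
Saturation implies that $\mathcal A$ preserves uniform means.

**Lemma A.3.** *If $\psi$ has mean zero and $\lambda\ge2$, then $\|\mathcal A\psi\|_2^2\le C_n\lambda\|\psi\|_2^2/m$ with probability at least $1-e^{-\lambda}$.*

*Proof.* First let $n=1$. Put $F=\sum_t\psi(t)e_{g(t)}\in\mathbb R^v$ and $\Sigma=\sum_t\psi(t)^2=vm\|\psi\|_2^2$. Then $\|\mathcal A\psi\|_2^2=|F|^2/(vm^2)$ and
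$$\mathbb E|F|^2=\Sigma+\frac{m-1}{N-1}\sum_{t\ne t'}\psi(t)\psi(t')\le\Sigma.$$
Reveal $\pi^{-1}(t)$ in order of decreasing $|\psi(t)|$. Exchanging the preimage of $t$ with that of a later tuple moves $F$ by at most $3|\psi(t)|$. This bounds the increments of the Doob martingale of $|F|$, so Azuma's inequality yields
$$\big\|\,\|\mathcal A\psi\|_2^2\,\big\|_{L^\lambda}=O\left(\lambda\|\psi\|_2^2/m\right).\tag{7}$$

For general $n$, write $\psi=\sum_i\psi_i$ with $\psi_i=\mathbb E[\psi\mid t_{\le i}]-\mathbb E[\psi\mid t_{<i}]$ under the uniform law. Each $\psi_i$ has mean zero in $t_i$. Averaging the other coordinates contracts the norm, so
$$\|\mathcal A\psi_i\|_2^2\le\mathbb E_{t_{<i}}\|\mathcal A[\psi_i(t_{<i},\cdot)]\|_2^2.$$
Minkowski's inequality now extends (7) to $\psi$, and Markov's inequality concludes. ∎

## Appendix B. Lower bounds

We use the elementary implication, for $p,p',\epsilon\ge0$,
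$$|p'-p|\le\epsilon\sqrt p+\epsilon^2\quad\Longrightarrow\quad|\sqrt{p'}-\sqrt p|\le2\epsilon.\tag{8}$$

Both proofs follow the standard reference-distribution argument. Condition on part of the grammar, and let $\mathbb E_0$ refer to a law of $(X,Y)$ that depends only on this part. Suppose each fixed query satisfies
$$\left|\sqrt{\mathbb E\phi}-\sqrt{\mathbb E_0\phi}\right|\le\epsilon\le P^{-1/2}\tag{9}$$
except with probability $v^{O(1)}e^{-\lambda}$, where $\lambda\ge\log^2v$. Let the oracle return $\mathbb E_0\phi$ whenever this is admissible, and $\mathbb E\phi$ otherwise.

Fix the learner's coins and run it on the answers $\mathbb E_0\phi$. Its queries and classifier are then independent of the rest of the grammar. If there are at most $e^{\lambda/2}$ queries, w.h.p. (9) holds for all of them, and also for the indicators of correct and incorrect classification. In that event the real run coincides with this one.

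### B.1 Proof of Theorem 4.1

Suppose $R\ge1$, and let $j+1,\dots,j+R$ be uniform levels. Condition on all other bijections. W.h.p. they satisfy Lemma A.2 at level $j+R$. In the reference law, the label and all level-$j$ symbols are independent and uniform, and the levels below are generated as usual. Every classifier has reference accuracy $1/v$.

Fix a query $\phi$. Let $\phi_y\in[0,1]$ be its conditional expectation given the label $y$ and the level-$j$ sequence. Let $p_y$ be the uniform mean of $\phi_y$, so that $p:=\mathbb E_0\phi=v^{-1}\sum_yp_y$. Define
$$\psi_{0,y}=\phi_y-p_y,\qquad\psi_{i,y}=\mathcal A_{j+i}\psi_{i-1,y},$$
where $\mathcal A_\ell$ averages over synonyms at level $\ell$. Except with probability $v^{O(1)}e^{-\lambda}$, for all $y$ and $i<R$,
$$\|\psi_{i,y}\|_2\le\lambda^{O(1)}\sqrt{p_y/m^i},\qquad\|\psi_{i,y}\|_\infty\le\lambda^{O(1)}\left(\sqrt{p_y/m^i}+m^{-i}\right).\tag{10}$$

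Both bounds are clear for $i=0$, and the first propagates by Lemma A.3. For the second, fix a sequence of level-$(j+i)$ symbols and attach independent uniform ranks. Lemma A.1 applies with $w=1/m$. A union bound over the $v^{O(1)}$ sequences gives
$$\|\psi_{i,y}\|_\infty\le O(\lambda^2)\left(\frac{\|\psi_{i-1,y}\|_2}{\sqrt m}+\frac{\|\psi_{i-1,y}\|_\infty}{m}\right),$$
which proves (10).

Let $U$ list the (symbol, rank) pairs at level $j+R$ under the true law. Then
$$\mathbb E\phi-p=\mathbb E\,\psi_{R-1,Y}(\pi_{j+R}U).$$
The ranks are uniform, so Lemma A.2 allows $w\lesssim1/(vm)$ in Lemma A.1. By (10) and $p_y\le vp$, we may take
$$\sigma=\lambda^{O(1)}\sqrt{p/m^{R-1}},\qquad b=\lambda^{O(1)}\left(\sqrt{vp/m^{R-1}}+m^{1-R}\right).$$
Hence
$$|\mathbb E\phi-p|\le\lambda^{O(1)}\left(\sqrt{\frac p{vm^R}}+\frac1{vm^R}\right).$$

If $R=0$, the same bound follows by taking $j=0$ and applying Lemma A.1 once to $\pi_1$, with $w\lesssim1/v$, $\sigma^2=p$ and $b=1$.

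By (8), condition (9) holds with $\epsilon=\lambda^{C/2}/\sqrt{vm^R}$. The accuracy is therefore at most $(v^{-1/2}+\epsilon)^2$. ∎

### B.2 Proof of Theorem 4.3

Let $\ell=\max\mathcal Z$ and $\lambda=\log^2v$. All higher levels are uniform, so the level-$\ell$ symbols are independent and uniform. For $k_0\le m/2$, call ranks above $k_0$ *rare*. Their total probability $F$ satisfies $F\ge k_0f_{2k_0}=\Omega(k_0^{-a})$.

Let $I=[v]\times\{k_0+1,\dots,m\}$ and $\Omega=\pi_\ell(I)$. Condition on $\Omega$ and on the whole grammar except the bijection $I\to\Omega$. In the reference law, each level-$\ell$ node of rare rank emits an independent uniform element of $\Omega$.

Fix a query, and write $p=\mathbb E_0\phi$. Condition on the set $J\neq\emptyset$ of rare nodes, which has probability $F_J\le F$, and put $p_J=\mathbb E_0[\phi\mid J]$. Apply Lemma A.1 as follows. The vector $U$ lists the (symbol, rank) pairs in $J$. The index of $\psi$ is the label together with the tuples emitted outside $J$. The function $\psi$ is the query, averaged over the lower levels and centred.

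We may take $w=f_{k_0}/(vF)$, $\sigma^2=p_J$ and $b=1$. Multiply by $F_J$, use $F_Jp_J\le p$, and sum over the boundedly many $J$. This gives
$$|\mathbb E\phi-p|\le O(\lambda^2)\left(\sqrt{pf_{k_0}/v}+f_{k_0}/v\right).$$
By (8), the square roots differ by at most $\epsilon=C_0\lambda^2\sqrt{f_{k_0}/v}$ for a constant $C_0$. Choose the least $k_0$ with $\epsilon\le P^{-1/2}$. Then $k_0\lesssim(P/v)^{1/(1+a)}$, and $k_0\le m/2$ when $C$ is large.

It remains to bound the reference error. Write the label as $G(\mu,c)$, where $\mu$ is the first level-$\ell$ symbol and $c$ lists the others. Let $\mu'$ be an independent copy of $\mu$. Two distinct tuples are synonyms with probability at most $1/v$ over the grammar. Hence $\mathbb P\{G(\mu,c)=G(\mu',c)\}$ has mean at most $L/v$, and is w.h.p. at most $1/2$.

When the first node is rare, the reference input is independent of $\mu$ given $c$. Every classifier thus has reference error at least $F/4$. Since $\epsilon=o(\sqrt F)$, (9) gives a true error of at least $F/5\gtrsim(P/v)^{-a/(1+a)}$. ∎

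## Appendix C. Frequencies and neighbour statistics

Give labels $y\le v/2$ weight $1$ and the other labels weight $1/2$. Multiplying queries by this weight simulates the model whose root probabilities are $4/(3v)$ and $2/(3v)$, with a constant loss in $P$. Data probabilities in Appendices C and D refer to this reweighted model.

Let $p_j$ be the law of the first level-$j$ symbol, and set $h_j=vp_j-1$. Let $r_j$ be the number of consecutive uniform levels immediately above $j$, and set $\eta_j=m^{-r_j/2}$. For $j<L$, let $p_j(\nu\mid\mu)$ be the law of the second level-$j$ symbol given the first. For $\chi:[v]\to[0,1]$, write
$$\rho_\chi(\mu)=\sum_\nu p_j(\nu\mid\mu)\chi(\nu).$$
Call $\chi$ a *$\delta$-window at $\nu$* if $\chi(\nu)=1$ and $\chi(\nu')=0$ whenever $|h_j(\nu')-h_j(\nu)|>\delta$.

**Proposition C.1.** *There are deterministic $\delta_j\gtrsim\eta_j$ such that, w.h.p., the following hold for $1\le j\le L$.*

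*(a) $\min p_j\gtrsim1/v$ and $\eta_j\lesssim\|h_j\|_2\le\|h_j\|_\infty\lesssim\eta_j$.*

*(b) If $j<L$, then for all $\mu\ne\mu'$ there is a $\nu$ such that every $\delta_j$-window $\chi$ at $\nu$ satisfies*
$$\left|\sqrt{\rho_\chi(\mu)}-\sqrt{\rho_\chi(\mu')}\right|\ge\delta_j.$$

*(c) If $j<L$ and level $j+1$ is uniform, then for all $\mu\ne\mu'$,*
$$\frac1m\sum_{z\in[v]^{s-1}}\big|h_{j+1}(g_{j+1}(\mu,z))-h_{j+1}(g_{j+1}(\mu',z))\big|\gtrsim\eta_{j+1}.$$

The proof is by downward induction, starting from $h_L=\pm1/3$. Fix the bijections above level $j+1$. Write $H=h_{j+1}$, $h=h_j$, $g=g_{j+1}$ and $\eta=\eta_j$. Note that (b) remains true if $\delta_j$ is decreased.

Let $\Theta(t)$ be the probability that the first $s$ level-$j$ symbols equal $t$. The table $\Theta$ is a uniformly random arrangement of $N$ fixed rule weights over the *cells* $t\in[v]^s$. Call the first coordinate of a cell its *row* and the second its *column*. Two operations preserve the law of the table.

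**Swaps.** Given two rows $\mu,\mu'$, exchange the contents of $(\mu,z)$ and $(\mu',z)$ with probability $1/2$, independently for each $z$. In particular, fix a pairing $\mu\leftrightarrow\bar\mu$ of all rows, and condition on the unordered contents of paired cells. Then
$$h(\mu)=c_\mu+\xi_\mu,\quad h(\bar\mu)=c_\mu-\xi_\mu,\quad\xi_\mu=\frac v2\sum_z\pm|\Theta(\mu,z)-\Theta(\bar\mu,z)|,\tag{11}$$
where $c_\mu$ is fixed and the signs are independent, also across pairs.

**Column shuffle.** Apply an independent uniform permutation of $[v]$ to the column coordinate. This leaves $h$ unchanged.

### C.1 Level $j+1$ is uniform

Here $\eta_{j+1}=\eta\sqrt m$ and $N\Theta(t)=1+H(g(t))$. Therefore
$$h(\mu)=\frac1m\sum_zH(g(\mu,z)),\qquad p_j(\nu\mid\mu)=\frac{1+A(\mu,\nu)}{v(1+h(\mu))},$$
where $A(\mu,\nu)=\frac vm\sum_{z:z_1=\nu}H(g(\mu,z))$. Hoeffding's bound gives, w.h.p.,
$$\|h\|_\infty\lesssim\eta,\qquad\|A\|_\infty\lesssim\eta\sqrt v\le1.$$

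**Parts (a) and (c).** For $\mu\ne\mu'$, put $\Delta_z=H(g(\mu,z))-H(g(\mu',z))$. Apply Lemma A.1 to $\pi_{j+1}^{-1}$, with $U=((\mu,z),(\mu',z))$ for uniform $z$, $w=1/m$ and $\lambda=\log^2v$. W.h.p., for all pairs of rows,
$$\frac1m\sum_z\Delta_z^2=2\|H\|_2^2+\tilde O\left(\frac{\eta_{j+1}^2}{\sqrt m}\right)\gtrsim\eta_{j+1}^2,\qquad\max_z|\Delta_z|\lesssim\eta_{j+1}.\tag{12}$$
This proves (c).

For a given pair, (12) is invariant under swaps between its two rows. In (11), the standard deviation $\sigma_\mu$ of $\xi_\mu$ is therefore $\gtrsim\eta$, and its coefficients are $\lesssim\sigma_\mu/\sqrt m$. By Paley–Zygmund and independence, a constant fraction of pairs have $|\xi_\mu|\ge\sigma_\mu/2$. Since $h(\mu)^2+h(\bar\mu)^2\ge2\xi_\mu^2$, we get $\|h\|_2\gtrsim\eta$. As $\|h\|_\infty=o(1)$, part (a) follows.

**Many columns separate two rows.** Fix $\mu\ne\mu'$ and use swaps between these rows. The differences $A(\mu,\nu)-A(\mu',\nu)$ become independent sums of random signs. By (12), each has variance $\lesssim v\eta^2$, and their average variance is $\gtrsim v\eta^2$. So $\gtrsim v$ of them have variance $\gtrsim v\eta^2$.

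By Paley–Zygmund and Chernoff, there is a $\beta\gtrsim1$ such that, w.h.p., every pair of rows has at least $\beta v$ *separating* columns, defined by
$$|A(\mu,\nu)-A(\mu',\nu)|\ge\beta\eta\sqrt v.$$
Since $vp_j(\nu\mid\mu)=1+A(\mu,\nu)+\tilde O(\eta)\lesssim1$, a separating column satisfies
$$\left|\sqrt{p_j(\nu\mid\mu)}-\sqrt{p_j(\nu\mid\mu')}\right|\gtrsim\eta.\tag{13}$$

**Some anchor separates them.** Let $K=\lceil3\beta^{-1}\log v\rceil$. Call the $K$ symbols with the largest values of $h$ *anchors*, breaking ties by index. A column shuffle fixes the anchors and places the separating columns uniformly at random. They miss all anchors with probability at most $(1-\beta)^K\le v^{-3}$. So w.h.p. every pair of rows has a separating anchor.

**Anchors are isolated.** Condition as in (11), and put $\epsilon=1/(K^2\log v)$. There is a deterministic $\delta\gtrsim\eta$ such that, for every real $x$,
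$$\mathbb P\{|h(\mu)-x|\le\delta\}\le\epsilon\,\mathbb P\{h(\mu)>x+\delta\}+v^{-3}.\tag{14}$$
For $|x-c_\mu|\le4\sigma_\mu\sqrt{\log v}$, this follows from (6), whose relative error is $\tilde O(m^{-1/2})$, and from $|(\log\bar\Phi)'(u)|\le1+|u|$. For other $x$, Hoeffding's bound makes the left side at most $v^{-3}$.

Fix $\mu$, and condition also on the values of $h$ outside $\{\mu,\bar\mu\}$. List them as $x_1\ge x_2\ge\cdots$. Suppose $\mu$ is an anchor and another symbol has value within $\delta$ of $h(\mu)$. Then $h(\mu)\ge x_K$. Moreover, $h(\mu)$ lies within $\delta$ of some point $x\in\{x_1,\dots,x_K,c_\mu\}$ with $x+\delta\ge x_K$. By (14), this has probability at most
$$(K+1)\left(\epsilon\,\mathbb P\{h(\mu)>x_K\}+v^{-3}\right).$$
In any realisation, at most $K+1$ symbols $\mu$ exceed their respective $x_K$. Summing over $\mu$ gives a total probability of at most $(K+1)^2\epsilon+(K+1)v^{-2}=o(1)$.

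Thus, w.h.p., the only $\delta$-window at an anchor is its indicator. Together with (13), this proves (b).

### C.2 Level $j+1$ is Zipf

By induction there is a $B\lesssim1$ such that each cell of rank $k$ satisfies $f_k/B\le v\Theta\le Bf_k$. Call $\nu$ a *$K$-neighbour* of $\mu$ if some cell in row $\mu$ and column $\nu$ has rank at most $K$. For any given integer $K$ with $\log^2v\le K\lesssim1$, the following hold w.h.p.

1. Every row has between $K/2$ and $2K$ cells of rank at most $K$.
2. No row and column share three such cells.
3. No two rows have three common $K$-neighbours.

The first is a Chernoff bound. Any $i$ specified cells all have rank at most $K$ with probability at most $(K/m)^i$. Hence the second and third fail with probabilities at most $v^2(K/v)^3$ and $v^5(K/v)^6$. We use these facts for boundedly many values of $K$.

Fact 1 gives $\min p_j\gtrsim1/v$, and Lemma A.2 gives $\|h\|_\infty\lesssim1$.

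**Frequencies are spread out.** We claim that for each $\beta\gtrsim1$ there is a $\delta\gtrsim1$ such that, w.h.p.,
$$\#\{\mu:|h(\mu)-x|\le\delta\}\le\beta v\quad\text{for all }x.\tag{15}$$
Choose polylogarithmic integers $J\ge\max(\log^2v,\,64/\beta^2)$ and $J'\ge J$ with $Bf_{J'}\le f_J/(2B)$. Set $\delta=f_J/(8B)$.

Row $\mu$ has at least $J/2$ cells $(\mu,z)$ of rank at most $J$. By Facts 2 and 3, the partner $(\bar\mu,z)$ has rank above $J'$ for all but four of them. So each sum in (11) has at least $J/4$ coefficients of size at least $2\delta$. This property is invariant under swaps.

By Erdős's inequality, $h(\mu)$ falls in a given interval of length $2\delta$ with probability at most $2/\sqrt J$. Tile $[-1,v]$ with $\lesssim v$ such intervals. By independence across pairs and Hoeffding's bound, w.h.p. each contains at most $4v/\sqrt J$ values. Two tiles cover any interval of length $2\delta$ in this range, which proves (15).

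Taking $\beta=1/2$ and $x=0$ gives $\|h\|_2\gtrsim1$, completing (a).

**Part (b).** Let $K=\lceil\log^2v\rceil$. Each row $\mu$ has at least $K/4$ distinct $K$-neighbours. Each of them satisfies $p_j(\nu\mid\mu)\ge\gamma$, for a deterministic $\gamma\gtrsim1$.

For any given $K'$, Chernoff's bound shows that, w.h.p., in every row the cells of rank above $K'$ have total $v\Theta$-weight at most
$$2\sum_{k>K'}f_k+Bf_{K'}\log^2v.$$
Choose a polylogarithmic $K'\ge K$ so that these cells carry conditional probability at most $\gamma/4$ in every row. Take $\delta$ from (15) with $\beta=1/(8K')$. All properties established so far are invariant under column shuffles.

Fix $\mu\ne\mu'$. Let $E'$ be the set of $K'$-neighbours of $\mu'$, and let $E$ be the set of $K$-neighbours of $\mu$ outside $E'$. Then $|E'|\le2K'$ and $|E|\ge K/4-2$.

Shuffle the columns, revealing the image of $E'$ first. By (15), at most $v/4$ symbols have $h$-value within $\delta$ of that of a symbol in this image. The image of $E$ lies entirely among them with probability at most
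$$\left(\frac{v/4}{v-2K'}\right)^{|E|}\le v^{-3}.$$
So w.h.p., for every pair, some $\nu\in E$ has the property that all $\delta$-windows at $\nu$ vanish on $E'$. For these windows, $\rho_\chi(\mu)\ge\gamma$ and $\rho_\chi(\mu')\le\gamma/4$. This proves (b) with $\delta_j=\min(\delta,\sqrt\gamma/2)$, and completes the proof of Proposition C.1. ∎

## Appendix D. The learner: proof of Theorem 4.2

Assume the conclusions of Proposition C.1. The learner first recovers the *skeleton*, meaning all rules of uniform levels and the rank-one rules of Zipf levels. Hidden symbols are recovered up to renaming, which does not affect classification.

Suppose the skeleton is known at levels below $j$. The learner can recognise the event that all Zipf nodes at those levels use rank one, and on this event it can decode level $j-1$. The event is independent of all symbols at levels $j-1$ and above. Its probability is known and at least $f_1^d=\Omega(1)$. The learner can therefore query the level-$(j-1)$ sequence and the label with square-root accuracy $\tau=O(P^{-1/2})$.

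Let $T$ be the first tuple of that sequence and, if $j<L$, let $T'$ be the second. The learner obtains estimates $\hat q(t)$ of $q(t)=\mathbb P\{T=t\}$ for all $t$.

### D.1 Clustering with probes

A *probe* is an event $W$ such that $\mathbb P\{W\mid T=t\}$ depends only on $g_j(t)$. A family of probes has *margin* $\kappa$ if, for any two parents, the square roots of these probabilities differ by at least $\kappa$ for some probe.

Given such a family, keep the tuples with $\sqrt{\hat q(t)}\ge10\tau/\kappa$. For each kept $t$ and each $W$, query $\mathbb P\{T=t,W\}$, obtaining $\hat q(t,W)$. Then
$$\left|\sqrt{\frac{\hat q(t,W)}{\hat q(t)}}-\sqrt{\mathbb P\{W\mid T=t\}}\right|\le\frac{2\tau}{\sqrt{\hat q(t)}}\le\frac\kappa5.$$
Two kept tuples are therefore synonyms exactly when these estimates agree to within $\kappa/2$ for all probes. Every tuple satisfying
$$\sqrt{q(t)}\ge11\tau/\kappa\tag{16}$$
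is kept.

### D.2 Recovering the skeleton

**Uniform level $j<L$.** Here $r_j+1\le R$, so $\tau\sqrt N=O(\eta_j\log^{-C/2}v)$. Also $Nq(t)=1+h_j(g_j(t))$, which is both $\lesssim1$ and $\gtrsim1$. For large $C$, it follows that $N|\hat q(t)-q(t)|\le\delta_j/4$ for all $t$.

For each tuple $u$, use the probe
$$W_u=\left\{N|\hat q(T')-\hat q(u)|\le\delta_j/2\right\}.$$
Its conditional probability given $T=t$ is $\rho_\chi(g_j(t))$, where $\chi(\nu)$ is the fraction of tuples with parent $\nu$ that pass the test. Whatever the oracle's errors, $\chi$ is a $\delta_j$-window at $g_j(u)$. By Proposition C.1(b), the family has margin $\delta_j$. All tuples satisfy (16), so the level is recovered exactly.

**Zipf level $j<L$.** Use the probes $W_u=\{T'=u\}$. If $u$ is the rank-one tuple of $\nu$, the conditional probability is $f_1p_j(\nu\mid g_j(t))$. The indicator of $\nu$ is a window at $\nu$, so the family has margin $\sqrt{f_1}\,\delta_j$.

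Rank-one tuples have $q(t)\gtrsim1/v$. Since $r_j\le R$, they satisfy (16), and all $v$ classes are represented. In each class, the rank-one tuple has the largest $\hat q$, because
$$\left(\sqrt{f_1}-\sqrt{f_2}\right)\sqrt{\min p_j}>2\tau.$$

**Level $L$.** Query $\mathbb P\{T=t,Y=y\}$ for all $t,y$, and assign $t$ to $y$ if the answer exceeds $\tau^2$. No assignment is wrong. Every rule whose probability given its parent exceeds $6v\tau^2$ is found. This includes the rank-one rules of a Zipf level. It includes all rules of a uniform level, since then $R\ge1$.

### D.3 Recovering rare rules

We show that, at each Zipf level $j$, the learner finds the parent of every tuple whose rank satisfies
$$f_k\ge\theta:=(v/P)\log^{C'}v,\tag{17}$$
where $C'$ does not depend on $C$. If $r_j=0$, Section D.2 has already done so. Assume $r=r_j\ge1$.

Let $G:[v]^{s^r}\to[v]$ be the composition of the known uniform levels $j+1,\dots,j+r$. Put $H=h_{j+r}$, and note that $\eta_{j+r}=1$. Given that the first level-$j$ symbol is $\mu$, the next $s^r-1$ symbols $c$ have density
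$$D_\mu(c)=\frac{1+H(G(\mu,c))}{1+h_j(\mu)}=1+H(G(\mu,c))+\tilde O(m^{-1/2})$$
with respect to the uniform law.

For uniform $c$, the siblings along the leftmost path of this subtree are independent and uniform. By Proposition C.1(a) and (c), two distinct leftmost symbols keep distinct parents at each step with probability $\gtrsim1$. At the last step, their $H$-values differ by $\gtrsim1$ on average. Thus $D_\mu$ and $D_{\mu'}$ are at total variation distance $\gtrsim1$ whenever $\mu\ne\mu'$.

Using the skeleton, estimate $H$ by $\hat H$ with uniform error $\lesssim\tau\sqrt v\lesssim m^{-1/2}$. The set
$$S_{\mu\mu'}=\{c:\hat H(G(\mu,c))>\hat H(G(\mu',c))\}$$
attains the total variation distance between $D_\mu$ and $D_{\mu'}$ up to $\tilde O(m^{-1/2})$.

For each pair $\mu\ne\mu'$, take as a probe the event that the $s^r-1$ tuples following $T$ have rank one and that their parents form an element of $S_{\mu\mu'}$. The rank condition costs only a constant factor, so this family has margin $\gtrsim1$. A tuple of rank $k$ has $q(t)\gtrsim f_k/v$. Hence (17) implies (16) for a suitable $C'$, and these tuples are clustered with their rank-one synonyms.

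### D.4 Test error and resources

The classifier parses the input from the bottom up. It can err only if some Zipf node uses a rank violating (17). There are fewer than $d$ such nodes, and their ranks do not depend on the root law. Thus, under the original distribution,
$$\varepsilon\le d\sum_{k:f_k<\theta}f_k=O\left(\theta^{a/(1+a)}\right)\lesssim(P/v)^{-a/(1+a)}.$$
The sum is empty when $P\ge vm^{1+a}\log^Cv$ and $C>C'$. If $\mathcal Z=\emptyset$, the skeleton is already the whole grammar.

The learner uses $O(L)$ batches of $O(N^2)$ queries, and all its computations take time polynomial in $v$. Answering each batch with $O(P\log v)$ fresh examples gives the version for training sets. ∎
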